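# Four-step superlinear convergence of a trust region interior point algorithm under a second-order condition, without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region interior point algorithm of Bonnans and Pola minimizes a cost over a polytope by minimizing convex quadratic models over Dikin ellipsoids. For costs with a Lipschitz Hessian and solutions on the boundary, we give an explicit rule for the radii under which the cost converges four-step Q-superlinearly in the following cases. With exact Hessians, the result holds from every strictly feasible starting point for all convex quadratic costs, and for convex costs with quadratic growth at a unique solution; the error can then be made to decrease doubly exponentially. For strongly convex costs, BFGS matrices controlled by a secant test give an error at most $k^{-ck}$ after $k+o(k)$ gradient evaluations. A local version covers nonconvex costs, under a second-order condition and an accuracy condition on the model. Neither strict complementarity nor independence of the active constraints is assumed. All rates are asymptotic.

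**Keywords** Trust region, interior points, affine scaling, superlinear convergence, degeneracy, BFGS.

## 1 Introduction

This paper is about the speed of the algorithm proposed by Bonnans and Pola [4] for minimizing a nonlinear cost under linear equalities and nonnegativity constraints. An iteration minimizes a convex quadratic model over an ellipsoid scaled by the current point, and ends with an Armijo linesearch. The radius of the ellipsoid is left to the user and may exceed one. The main local result of [4] is that the unit step is eventually accepted, even without strict complementarity. For Newton-type methods such a result is usually the first half of a proof of superlinear convergence. However, [4] obtains only summability of the errors, and needs strict complementarity and independent active constraints to do so.

The algorithm descends from that of Dikin [6], through its extensions to quadratic programming (QP) by Ye and Tse [23] and Bonnans and Bouhtou [3]. Monteiro and Tsuchiya [12] proved convergence for degenerate convex QP. Linear rates were obtained by Tseng [19] for the values in nonconvex QP, and by Monteiro and Wang [13] for a class of convex or concave costs. For linear programming (LP), Tsuchiya and Monteiro [22] discovered that a step going halfway to the boundary acts as a Newton centering step, and that alternating it with long steps gives two-step superlinear convergence; see also Saigal [17]. As far as we know, no superlinear rate has been published for this family of algorithms at a boundary solution of a nonlinear problem, even for convex QP.

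An obstacle absent from LP is that strict complementarity may fail. Monteiro and Wright [14] showed that a large class of primal-dual interior point methods then cannot be superlinear. Remedies are known for monotone linear complementarity problems (Mizuno [11], Sturm [18]) and for bound constraints (Heinkenschloss, Ulbrich and Ulbrich [9]). They modify the direction or the scaling, or use higher derivatives of a trajectory. Ralph and Wright [15] allow nonlinear data and dependent constraints, but keep strict complementarity. The BFGS interior point method of Armand, Gilbert and Jan-Jégou [1] is superlinear for each fixed barrier parameter, and the recent BFGS rates of [24] concern equality constraints only. Outside the interior point family, fast convergence at degenerate solutions is known for methods that solve an inequality constrained or nonsmooth subproblem at each iteration [2], [10].

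We show that the algorithm of [4] overcomes this obstacle through the choice of the radii alone. Strongly and weakly active variables respond differently to the radius. Near the central path no single step can reduce both groups by a large factor (Theorem 3.2). Our rule therefore leaves the path and lets the two groups overtake each other in a cycle of four iterations, each solving one linear system. Whichever group lags behind is recentered by a half step, as in [22].

At a boundary solution, under a second-order condition and an accuracy condition on the model, this gives four-step Q-superlinear convergence of the cost (Theorem 3.1). The active constraints may be dependent and strict complementarity may fail. With exact Hessians the result is global for convex QP, where the solution need not be unique, and for convex costs with quadratic growth at a unique solution (Corollary 3.1). For strongly convex costs it holds with safeguarded BFGS matrices (Theorem 4.1). We give no bound on the length of the initial phase. The exponents in the rule are chosen to keep the proofs short, and for LP the orders in [17], [22] are better than ours.

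Section 2 describes the rule and proves global convergence for convex costs. Section 3 contains the local analysis. Section 4 treats BFGS matrices.

## 2 The algorithm

The problem is

$$(P)\qquad \min f(x);\quad Ax=b;\quad x\ge 0,$$

with $x\in\mathbb R^n$. Let $F$ be the feasible set, $F^\circ:=\{x\in F;\ x>0\}$ and $L:=\ker A$. Throughout, $F$ is bounded, $F^\circ$ is nonempty, and $f$ has a Lipschitz Hessian on an open convex set containing $F$. Convexity of $f$, when assumed, refers to that set. The letters $c,C$ denote positive constants independent of the iteration, and $a\asymp a'$ means $ca\le a'\le Ca$.

We first recall the iteration of [4]. Given $x\in F^\circ$, $X:=\operatorname{diag}(x)$, a symmetric positive semidefinite matrix $M$ and a radius $\delta$, the direction $d$ solves

$$(SP)\qquad \min_d\ \varphi(d):=f(x)+\nabla f(x)^td+\tfrac12d^tMd;\quad Ad=0;\quad \|X^{-1}d\|\le\delta .$$

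If there are several solutions we take the one with least $\|X^{-1}d\|$. Put $v:=-X^{-1}d$. A feasible $d$ is optimal if and only if there exist $\lambda$ and $\nu\ge0$, with $\nu=0$ if $\|v\|<\delta$, such that

$$\mu^+:=\nabla f(x)+Md+A^t\lambda=\nu X^{-1}v. \tag{2.1}$$

One may equally well prescribe $\nu>0$. Then (2.1) and $Ad=0$ form a linear system, whose solution $d$ solves $(SP)$ for the radius $\|v\|$. The predicted decrease is

$$\pi:=f(x)-\varphi(d)=\nu\|v\|^2+\tfrac12d^tMd. \tag{2.2}$$

If $\pi=0$, then $x$ is a stationary point in $F^\circ$ and the algorithm stops; we assume that this does not occur. Provided $x+d>0$, the next point is $x^+:=x+\rho d$, where $\rho$ is the first of $1,\beta,\beta^2,\dots$ such that $f(x)-f(x+\rho d)\ge\gamma\rho\pi$.

To the current point $x=x^k$ we attach the vector $\mu=\mu^k$ given by (2.1) at the preceding iteration, the predicted decrease $\pi_-$ of that iteration, and the products $z:=X\mu$. After a unit step,

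$$z_i^+=\nu v_i(1-v_i). \tag{2.3}$$

**Algorithm 1**

*0) Choose $x^0\in F^\circ$, $\beta,\gamma\in(0,1)$, and a nonincreasing sequence $\varepsilon_j\in(0,1]$ with $\varepsilon_j\to0$ and $\varepsilon_{j+1}\ge\varepsilon_j^{26/25}$ for large $j$. Set $k\leftarrow0$, $j\leftarrow0$. Each iteration uses a matrix $M_k$ and increases $k$ by one.*

*1) Short step: perform one iteration with the radius $\delta_k=1/(k+2)$.*

*2) Test: set $\varepsilon:=\varepsilon_j$, $\sigma:=\|z\|_\infty$ and*

$$\hat J:=\{i;\ x_i\le\sigma^{3/4}\},\qquad \hat W:=\{i;\ \sigma^{3/4}<x_i\le\sigma^{1/8}\}.$$

*Let $p$ and $q$ be the averages of $z_i$ over $\hat J$ and $\hat W$. Averages and maxima over an empty set are zero. Go to 1 unless*

$$0<\sigma\le\varepsilon^{20},\qquad \pi_-\le\sigma/\varepsilon^2, \tag{2.4}$$

$$z_i\ge\sigma/3\ \text{ on }\hat J\cup\hat W,\qquad |\mu_i|\le\sigma\ \text{ elsewhere}, \tag{2.5}$$

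$$e_J:=\max_{i\in\hat J}|z_i/p-1|\le\varepsilon^4,\qquad e_W:=\max_{i\in\hat W}|z_i/q-1|\le\varepsilon^4. \tag{2.6}$$

*3) Cycle: set $j\leftarrow j+1$. Keeping $\varepsilon,\hat J,\hat W$ fixed, and recomputing $p,q$ after each iteration, perform four iterations with, successively,*

$$\nu=p+\varepsilon(p+q),\qquad \nu=q,\qquad \nu=2p,\qquad \nu=p+q .$$

*Omit the second and fourth if $\hat W=\emptyset$, and the third and fourth if $\hat J=\emptyset$. If one of those to be performed has $\nu\le0$ or $\|v\|_\infty\ge1$, do not perform it and go to 1. After the last one, go to 2.*

We call cycle $j$ the one that uses $\varepsilon_j$. At least one iteration precedes each test, so $j\le k-1$ at every test. Estimating index sets by powers of a residual is a classical device; see [7].

**Remark 2.1** The cycle is best understood on the cost $x_1+\frac12x_2^2$ over the positive quadrant. There $p=x_1$, $q=x_2^2$, and

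$$p^+=p\Big(1-\frac p\nu\Big),\qquad q^+=q\Big(\frac{\nu}{q+\nu}\Big)^2 .$$

Positivity requires $\nu>p$, while a large reduction of $q$ requires $\nu\ll q$. Starting from $p\asymp q$, the first iteration makes $p\ll q$, the third makes $q\ll p$, and the fourth restores the balance. When the groups have several variables, long steps amplify the differences between the products $z_i$ within a group. The second and third iterations have $v_i\approx1/2$ on $\hat W$ and $\hat J$ respectively. Since (2.3) is stationary at $v_i=1/2$, they square these differences.

**Theorem 2.1** *Assume that $f$ is convex and that $(M_k-\nabla^2f(x^k))d^k\to0$. Then $f(x^k)$ converges to the optimal value of $(P)$.*

The proof uses the following lemma. Following the reciprocals $1/x_i$ along small steps is an idea close to the ergodic argument of Tseng and Luo [20]. For $a\in F$ define

$$U_a(x):=\sum_{a_i>0}\Big(\frac{a_i}{x_i}-\log\frac{a_i}{x_i}\Big)\ \ge\ \frac12\sum_i\frac{a_i}{x_i}.$$

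**Lemma 2.1** *A short step satisfies*

$$U_a(x^+)\le(1+4\delta_k^2)\,U_a(x)+\rho\sum_{a_i>0}(a_i-x_i)\frac{v_i}{x_i}.$$

**Proof** We have $x_i^+=x_i(1-\rho v_i)$. It suffices to use, for $|t|\le\delta_k\le1/2$, the inequalities $1/(1-t)\le1+t+2\delta_k^2$ and $\log(1-t)\le-t$. ■

**Proof of Theorem 2.1** The values $f(x^k)$ decrease. By convexity and (2.1),

$$f(x)-f(a)\le(\mu^+-Md)^t(x-a)\quad\text{for all }a\in F. \tag{2.7}$$

a) Suppose that the test succeeds infinitely often, and consider the iterations $x\to x^+$ that immediately precede these successes. By (2.4), $\sigma\to0$ and $\pi\to0$. Hence $d^t\nabla^2f(x)d\le2\pi+o(1)\to0$, so that $\nabla^2f(x)d\to0$ and $Md\to0$. By (2.5), all components of $\mu^+$ are at least $-\sigma$. Moreover

$$(\mu^+)^tx=(\mu^+)^tx^++\rho\nu\|v\|^2\le n\sigma+\pi .$$

The right side of (2.7) is therefore at most $o(1)$, and the conclusion follows.

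b) Otherwise all steps are eventually short, so $d\to0$ and $Md\to0$. If the conclusion is false, then $\lim f(x^k)>f(a)$ for some $a\in F^\circ$. By (2.7), $(\mu^+)^t(a-x)\le-c$ for large $k$. Thus $\nu>0$, $\|v\|=\delta_k$, and the sum in Lemma 2.1 is negative. As $\sum\delta_k^2<\infty$, the sequence $U_a(x^k)$ is bounded, and so is $X_k^{-1}$.

It follows that $\nu\delta_k\ge c$ and $\pi\ge c\delta_k$. Since $f(x+d)-\varphi(d)=o(\delta_k)$, the unit step is accepted and $f$ decreases by at least $c\delta_k$. This contradicts $\sum\delta_k=\infty$. ■

## 3 Superlinear convergence

In this section $f$ need not be convex. Let $\bar x\in F$ satisfy the first-order optimality system of $(P)$, with $I:=\{i;\ \bar x_i=0\}$ nonempty. Let $B$ be the complement of $I$, and $H:=\nabla^2f(\bar x)$. A *multiplier* is a vector $\mu'\ge0$ such that $\mu'_B=0$ and $\mu'-\nabla f(\bar x)\perp L$. The critical cone is

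$$\mathcal C:=\{h\in L;\ h_I\ge0,\ \nabla f(\bar x)^th=0\}.$$

Let $J$ be the set of indices at which some multiplier is positive, and $W:=I\setminus J$. Strict complementarity means $W=\emptyset$.

A solvable linear program has a strictly complementary primal-dual solution [8]. Applying this to the minimization of $\nabla f(\bar x)^th$ over $\{h\in L;\ h_I\ge0\}$, we get a multiplier $\bar\mu$ with $\bar\mu_J>0$ and a vector $\bar h\in\mathcal C$ with $\bar h_W>0$. Hence $\mathcal C=\{h\in L;\ h_J=0,\ h_W\ge0\}$, and $\mathcal C$ spans $\{h\in L;\ h_J=0\}$.

To cover quadratic problems with several solutions, we allow a subspace $Z$ along which the cost is constant. The reader interested in isolated solutions may take $Z=\{0\}$.

$(H1)$ $Z$ is a subspace of $\{h\in L;\ h_I=0\}$, and $f(x+\zeta)=f(x)$ whenever $\zeta\in Z$ and $x,\,x+\zeta\in F$.

$(H2)$ $h^tHh\ge0$ on $\operatorname{span}\mathcal C$, and $h^tHh>0$ on $\mathcal C\setminus Z$.

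We decompose $L=Z\oplus T\oplus N$ orthogonally, with $Z\oplus T=\operatorname{span}\mathcal C$, and set $V:=T\oplus N$ and $S:=(\bar x+Z)\cap F$. Orthogonal projections are written $h_T,h_N,h_V$, and $|h|:=\|h_V\|$. We may take $\bar h\in T$. The last hypothesis concerns the model.

$(H3)$ $M_kZ=\{0\}$, and every direction $d$ computed at $x^k$, whether it is used or not, satisfies

$$\|M_kd\|\le C|d|,\qquad \|((M_k-H)d)_T\|\le C\big(\varepsilon_k^{10}+|x^k-\bar x|\big)|d|+C\|d_J\|.$$

Let us comment on these hypotheses when $Z=\{0\}$. Then $(H1)$ is void, and $(H2)$ is weaker than the strong second-order condition of [4], which requires $H$ to be positive definite on $\operatorname{span}\mathcal C$. Hypothesis $(H3)$ holds if $\{M_k\}$ is bounded and the quadratic form $M_k-H$, restricted to $T$, is $O(\varepsilon_k^{10}+\|x^k-\bar x\|)$. It is thus compatible with an indefinite $H$.

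Write $\Delta_k:=f(x^k)-f(\bar x)$.

**Theorem 3.1** *Assume that $I\ne\emptyset$, that $(H1)$–$(H3)$ hold, and that the sequence computed by Algorithm 1 has a limit point in $S$. Then:*

*(i) From some iteration on, only complete cycles are performed, the unit step is accepted, and the radii lie in $[1/3,\sqrt n]$.*

*(ii) $\Delta_k\to0$ and, if iteration $k$ belongs to cycle $j$ and $k$ is large,*

$$\Delta_{k+4}\le C\varepsilon_j^2\,\Delta_k .$$

*(iii) $x^k$ converges to some $x^*\in S$, with $\|x^k-x^*\|\le C\sqrt{\Delta_k}$. The sequence $\mu^k$ converges to the analytic center of the set of multipliers, that is, to the multiplier maximizing $\prod_{i\in J}\mu'_i$.*

By (i), the radii of the whole run lie in an interval $(\delta,1/\delta)$, as required in [4], although $\delta>0$ depends on the run.

**Corollary 3.1** *Let $f$ be convex, let $M_k=\nabla^2f(x^k)$, and suppose that no solution of $(P)$ lies in $F^\circ$. Assume one of the following:*

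*(a) $f(x)\ge f(\bar x)+c\|x-\bar x\|^2$ on $F$, for some $\bar x\in F$;*

*(b) $f$ is quadratic or linear, in which case $\bar x$ denotes a point in the relative interior of the solution set.*

*Then the conclusions of Theorem 3.1 hold for every $x^0\in F^\circ$. With $\varepsilon_j=2^{-(26/25)^j}$ one has, for large $k$,*

$$\Delta_k+\|x^k-x^*\|\le\exp\big(-c\,(26/25)^{k/4}\big).$$

The proof of the theorem rests on five lemmas, in which $(H1)$–$(H3)$ are assumed. For $x\in F$ put

$$y:=(x-\bar x)_V,\qquad \xi:=y_N,\qquad \eta:=y_T,\qquad \Delta:=f(x)-f(\bar x).$$

Note that $y_I=x_I$ and $\xi_J=x_J$. Let $Q$ be the positive semidefinite matrix defined by $g^tQh=g_T^tHh_T$, and let $\|h\|_Q^2:=h^tQh$.

**Lemma 3.1** *For $h\in V$,*

$$\|h_N\|\le C\|h_J\|,\qquad \|h\|\le C(\|h\|_Q+\|h_I\|). \tag{3.1}$$

*If $x\in F$ and $y$ is small, then $\Delta\ge0$ and, with $s:=\sqrt\Delta$,*

$$\|y\|\le Cs,\qquad \|x_J\|+\|\xi\|\le Cs^2,\qquad \Delta=\bar\mu^ty+\tfrac12\|y\|_Q^2+O(s^3), \tag{3.2}$$

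$$\nabla f(x)^th=\bar\mu^th+y^tQh+O(s^2\|h\|+s\|h_J\|)\quad\text{for }h\in V. \tag{3.3}$$

*Moreover, every vector $g\perp Z$ satisfies $|g^ty|\le\sum_i|g_i|x_i$.*

**Proof** The map $h\mapsto h_J$ vanishes on $T$ and is injective on $N$. By $(H2)$, the seminorm $\|h\|_Q+\|h_I\|$ is a norm on $V$. This gives (3.1).

On the closed cone $\{y\in V;\ y_I\ge0\}$, the function $\bar\mu^ty+\|y\|_Q$ is nonnegative and positively homogeneous, and by $(H2)$ it vanishes only at $0$. Hence it is at least $c\|y\|$. Also $\|\xi\|\le C\|x_J\|\le C\bar\mu^ty$.

For small $y$ the point $\bar x+y$ belongs to $F$. By $(H1)$, $f$ and its derivatives along $L$ take the same values at $x$ and at $\bar x+y$. Taylor's formula gives

$$\Delta=\bar\mu^ty+\tfrac12\|y\|_Q^2+O(\|\xi\|\|y\|+\|y\|^3),$$

whence (3.2). It also gives (3.3), since $y^t(H-Q)h=\xi^tHh+\eta^tHh_N$.

Finally, each $\hat x\in S$ has a neighborhood in $F$ on which $\hat x\le2x$. By compactness of $F$, these neighborhoods cover all points with small $y$. For such a pair, $|x_i-\hat x_i|\le x_i$ for all $i$, and $g^ty=g^t(x-\hat x)$. ■

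By $(H1)$ we have $\nabla f(x)\perp Z$ on $F$ and $HZ\perp L$. In particular $\mu^+\perp Z$. The next lemma does not depend on the rule for the radii. We set $\omega:=\varepsilon_k^{10}+s$.

**Lemma 3.2** *Let $k$ be large and $y$ small. Any direction computed at $x=x^k$ satisfies, with $\kappa:=1+\|v\|$,*

$$|d|\le C\kappa s,\qquad X^{-1}v\perp Z,\qquad \|v_B\|\le|d|\big/\min_{i\in B}x_i, \tag{3.4}$$

$$(\mu^+)^th=\bar\mu^th+(y+d)^tQh+O\big(\kappa\omega s\|h\|+\kappa s\|h_J\|\big)\quad\text{for }h\in V. \tag{3.5}$$

*If in addition $x+d\in F$ and $\|v\|$ is below a fixed bound, then*

$$s^2\le C(\nu\|v\|+d^tMd),\qquad s^2\|v\|+|d|^2\le C\pi, \tag{3.6}$$

$$f(x)-f(x+d)=(1+O(\omega))\,\pi, \tag{3.7}$$

*and the unit step is accepted.*

**Proof** By $(H3)$ and (3.1), for $h\in V$,

$$(Md)^th=d^tQh+O\big((\omega|d|+\|d_J\|)\|h\|+|d|\,\|h_J\|\big). \tag{3.8}$$

Taking $h=d_V$ we get

$$d^tMd=\|d\|_Q^2+O(\omega|d|^2+\|d_J\|\,|d|). \tag{3.9}$$

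By (3.2), $\|d_I\|\le Cs\|v\|$ and $\|d_J\|\le Cs^2\|v\|$. As $\omega$ is small, (3.1) and (3.9) yield

$$|d|^2\le C(d^tMd+s^2\|v\|^2). \tag{3.10}$$

On the other hand, (2.1) and (3.3) give

$$d^tMd\le-\nabla f(x)^td\le Cs^2\|v\|+Cs|d|.$$

Hence $|d|\le C\kappa s$. Adding (3.3) and (3.8) now proves (3.5).

The model $\varphi$ is constant on $d+Z$, so $d$ minimizes $\|X^{-1}\cdot\|$ on that set. This gives $X^{-1}v\perp Z$. Comparing $d$ with $d_V$, which has the same components in $I$, gives the bound on $v_B$.

Now let $v$ be bounded. Take $h=y$ in (3.5), and use $d^tQy\ge-\frac12\|y\|_Q^2-\frac12\|d\|_Q^2$ together with (3.2) and (3.9). We obtain

$$(1-O(\omega))\,s^2\le(\mu^+)^ty+\tfrac12d^tMd\le\nu\|v\|_1+\tfrac12d^tMd,$$

the last inequality by Lemma 3.1. This is the first part of (3.6). Multiplying by $\|v\|$ and using (2.2) and (3.10) gives the second.

Finally, by Taylor's formula at $\bar x+y$ and (3.9),

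$$f(x+d)-\varphi(d)=O(\omega|d|^2+\|d_J\|\,|d|).$$

Since $|d|\le C\sqrt\pi$ and $\|d_J\|\le Cs\sqrt\pi$, relation (3.7) follows. As $\gamma<1$, the unit step is accepted. ■

All iterations of Algorithm 1 have $\|v\|_\infty<1$. By (3.2) and (3.4), $\|y^+\|\le Cs$ when $k$ is large and $y$ is small. Since $f$ decreases, a late iterate with $y$ small enough is followed only by iterates to which Lemma 3.2 applies. Thus, if there is a limit point in $S$, then $y\to0$, $s\to0$, $\omega\to0$, and all late steps are unit steps. We assume this in the next three lemmas. Note that $\Delta>0$ at all these iterates, because $I\neq\emptyset$.

The following proof uses a weighted form of the local Karmarkar potential of Tsuchiya [21].

**Lemma 3.3** *The test succeeds infinitely often.*

**Proof** Suppose not. Then for large $k$ all steps are short and $\varepsilon$ is fixed. Write $\delta=\delta_k$. Either $\|v\|=\delta$ or $\nu=0$, and in both cases (3.6) gives $\pi\ge c\delta\Delta$. Therefore

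$$\Delta^+\le(1-c\delta)\Delta . \tag{3.11}$$

In particular $s-s^+\ge c\delta s$, and $\sum\delta_ks_k<\infty$.

a) *The components $x_i$, $i\in B$, are bounded away from zero.* Apply Lemma 2.1 with $a=\bar x$. We have $\bar x-x\in-y+Z$. As $X^{-1}v\perp Z$ and the vectors of $Z$ vanish on $I$, the sum in that lemma equals $-\sum_By_iv_i/x_i$, which is at most $C\delta s\,U_{\bar x}(x)$. Since $\sum(\delta_k^2+\delta_ks_k)<\infty$, the sequence $U_{\bar x}(x^k)$ is bounded.

b) *We have $\Delta/x_i\to0$ for $i\in W$.* Call a step *fast* if $\pi\ge\sqrt\delta\,\Delta$, and *slow* otherwise. By (2.2) and (3.6), late slow steps satisfy

$$|d|=o(s),\qquad \|v\|=\delta,\qquad \nu\delta\ge c\Delta. \tag{3.12}$$

Let $\Gamma:=\sum_W\bar h_i/x_i$. By (3.5), $(\mu^+)^t\bar h=O(s)$. So on a slow step, using a),

$$\sum_{i\in W}\frac{\bar h_iv_i}{x_i}=\frac{(\mu^+)^t\bar h}{\nu}-\sum_{i\in B}\frac{\bar h_iv_i}{x_i}=O(\delta/s).$$

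Hence $\Gamma^+\le(1+2\delta^2)\Gamma+C\delta/s$. On a fast step, $\Gamma^+\le(1+2\delta)\Gamma$ and $\Delta^+\le(1-\gamma\sqrt\delta)\Delta$. With (3.11), both cases give, for large $k$,

$$\Delta^+\Gamma^+\le(1-c\delta)\,\Delta\Gamma+C\delta s .$$

Since $s\to0$ and $\sum\delta_k=\infty$, we conclude that $\Delta\Gamma\to0$.

c) Define $w_i:=1$ on $J$, $w_i:=1/2$ on $W$ and $w_i:=0$ on $B$. Let $h:=\xi+\eta/2=(y+\xi)/2$. By a), b) and (3.2), $X^{-1}h\to w$. On slow steps put $u:=v/\delta$, a unit vector. From (3.5), (3.2) and (3.12),

$$(1+o(1))\,\Delta=(\mu^+)^th=\nu\delta\,(w^tu+o(1)). \tag{3.13}$$

Consequently $\pi\ge\nu\delta^2\ge\delta\Delta/(\|w\|+o(1))$. Consider

$$\Phi:=\|w\|^2\log\Delta-\sum_iw_i\log x_i .$$

It is bounded below, because $x_i\le C\Delta^{w_i}$ by (3.2). By (3.7),

$$\Phi^+-\Phi\le-(1+o(1))\,\|w\|^2\,\pi/\Delta+w^tv+O(\delta^2).$$

The right side is at most $-\delta$ on late fast steps, and at most $-\delta(\|w\|-w^tu+o(1))$ on slow steps. As $\sum\delta_k=\infty$, there is a subsequence of slow steps along which $u\to w/\|w\|$.

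d) Consider the tests that follow the steps of this subsequence. By (2.3) and (3.13), $z^+/\Delta\to w/\|w\|^2$. Hence $\sigma\asymp\Delta\to0$, $\pi=o(\sigma)$, and by a), $\mu_B^+=o(\sigma)$. Since $\mu_W^+>0$ and $(\mu^+)^t\bar h=O(s)$, we have $\mu_W^+=O(s)$.

With (3.2), this shows that $x_i^+\asymp\sqrt\sigma$ on $W$, while $x_J^+=O(\sigma)$. So eventually $\hat J=J$ and $\hat W=W$. Moreover $e_J,e_W\to0$, and $z_i^+/\sigma$ tends to $1$ or $1/2$ on $I$. Thus the test succeeds, a contradiction. ■

Now fix a successful test with $j$ large, and let $\varepsilon$ and $\sigma$ keep the values they have in that test. Recall that $\sqrt\sigma\le\varepsilon^{10}$. We say that a pair $(x,\mu)$ is *regular* if

$$\big|\mu_I^th_I-\bar\mu^th-y^tQh\big|\le C\big(\varepsilon^8\sqrt\sigma\,\|h\|+\varepsilon^9\|h_J\|\big)\quad\text{for }h\in V, \tag{3.14}$$

$$s^2\le C\sigma,\qquad \min_{i\in B}x_i\ge\tfrac12\sigma^{1/8},\qquad c\varepsilon^2\sigma\le z_i\le C\sigma\ \text{ on }I. \tag{3.15}$$

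The constants will change at most four times during a cycle. Lemma 3.4 resets them at each test, so they do not depend on $j$.

Let $p,q$ be the averages of $z$ over $J,W$. Taking $h=y$ and $h=\bar h$ in (3.14), and using (3.2), we see that a regular pair satisfies

$$\Delta\asymp p+q,\qquad \|\mu_W\|\le C\sqrt\sigma,\qquad x_i\ge c\varepsilon^2\sqrt\sigma\ \text{ on }W. \tag{3.16}$$

**Lemma 3.4** *At a successful test with $j$ large, $\hat J=J$, $\hat W=W$, and $(x,\mu)$ is regular.*

**Proof** Let $s_-,\omega_-$ refer to the preceding iteration, and apply (3.5) to that iteration with $h=y$. Lemma 3.1 gives $|\mu^ty|\le n\sigma$. Hence $s^2\le C(\sigma+\omega_-s_-s)$, and so

$$s^2\le C(\sigma+\omega_-^2s_-^2).$$

By (3.7) and (2.4), $s_-^2\le s^2+2\sigma/\varepsilon^2$. As $\omega_-$ is small, it follows that $s_-\le C\sqrt\sigma/\varepsilon\le C\varepsilon^9$. Since $j\le k-1$, we also have $\omega_-\le C\varepsilon^9$. Thus $\omega_-s_-\le C\varepsilon^8\sqrt\sigma$ and $s^2\le C\sigma$. By (3.2), $J\subset\hat J$ and $I\subset\hat I:=\hat J\cup\hat W$.

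The vector $\zeta:=\bar x-x+y$ belongs to $Z$, is bounded, and vanishes on $I$. On $\hat I\cap B$ we have $\zeta_i\ge\bar x_i/2$ and, by (2.5), $\mu_i\ge\sigma^{7/8}/3$. Outside $\hat I$ we have $|\mu_i|\le\sigma$. If $\hat I\cap B$ were nonempty, we would get $0=\mu^t\zeta\ge c\sigma^{7/8}-C\sigma>0$. So $\hat I=I$.

Now $\|\mu_B\|\le C\sigma$, and (3.5) gives (3.14). Relations (3.15) follow from the test. By (3.16) and (2.5), $x_i=z_i/\mu_i\ge c\sqrt\sigma>\sigma^{3/4}$ on $W$. Hence $\hat J=J$ and $\hat W=W$. ■

The next lemma is the central estimate. It shows that the deviation of one group does not contaminate the other, even when the active constraints are dependent. Below, $e_J$ and $e_W$ are computed as in (2.6) from the current pair, and $\mathbf 1$ is a vector of ones.

**Lemma 3.5** *Let $(x,\mu)$ be a regular pair met during the cycle. Suppose that $c\varepsilon^2\sigma\le\nu\le C\sigma$ and $\nu\ge p$, and put*

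$$\alpha:=\frac p\nu,\qquad \theta:=\frac q{q+\nu},\qquad E:=\varepsilon^8\,\frac\sigma\nu .$$

*Then $(x+d,\mu^+)$ satisfies (3.14), and*

$$\|v_J-\alpha\mathbf 1\|\le C(\alpha e_J+E),\qquad \|v_W-\theta\mathbf 1\|\le C(\theta e_W+E),$$

$$\|v_B\|\le C\sigma^{3/8},\qquad \|\mu^+_B\|\le C\sigma^{5/4}.$$

**Proof** We carry the factor $\kappa=1+\|v\|$ and bound it at the end. By (3.4) and (3.15), $\|v_B\|\le C\kappa\sigma^{3/8}$, and then $\|\mu_B^+\|\le C\kappa\sigma^{5/4}$. Since $\omega\le C\varepsilon^{10}$, relation (3.5) shows that the new pair satisfies (3.14) with $C\kappa$ in place of $C$.

a) Let $g:=d_T+\theta\eta\in T$ and $G:=\|(g_i/x_i)_{i\in W}\|$. For $i\in W$ we have $x_i=\eta_i+\xi_i$, so

$$v_i=\theta-\frac{g_i}{x_i}-r_i,\qquad r_i:=\frac{\theta\xi_i+(d_N)_i}{x_i}.$$

The numerator of $r_i$ is $O(\kappa\sigma)$. By (3.16), $r_i=O(\kappa\sqrt\sigma/\varepsilon^2)=O(\kappa\varepsilon^8)$.

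Write (3.14) with $h=g$ for the new pair, and subtract $1-\theta$ times the same relation for the old pair:

$$\sum_{i\in W}\big(\nu v_i-(1-\theta)z_i\big)\frac{g_i}{x_i}=\|g\|_Q^2+O(\kappa\varepsilon^8\sqrt\sigma\,\|g\|).$$

Because $(1-\theta)q=\nu\theta$, we have

$$\nu v_i-(1-\theta)z_i=\nu\Big(-\frac{g_i}{x_i}-r_i+\theta\big(1-\frac{z_i}q\big)\Big).$$

By (3.1) and (3.2), $\|g\|\le C(\|g\|_Q+\sqrt\sigma\,G)$. Therefore

$$\|g\|_Q^2+\nu G^2\le C\nu G\,(\theta e_W+\kappa\varepsilon^8)+C\kappa\varepsilon^8\big(\sqrt\sigma\,\|g\|_Q+\sigma G\big).$$

Since $\sigma/\nu\ge c$, this gives $(\|g\|_Q^2/\nu+G^2)^{1/2}\le C(\theta e_W+\kappa E)$. The same bound follows for $\|v_W-\theta\mathbf 1\|$.

b) Let $h:=d_N+\alpha\xi\in N$ and $Y:=\|v_J-\alpha\mathbf 1\|$. For $i\in J$ we have $h_i=x_i(\alpha-v_i)$, so $\|h\|\le C\sigma Y$ by (3.1) and (3.2). Subtract the two relations (3.14) for this $h$. As $Qh=0$,

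$$\sum_{i\in J}(\nu v_i-z_i)(\alpha-v_i)=O\big((\kappa\varepsilon^9+\|\mu_W\|+\|\mu_W^+\|)\,\sigma Y\big).$$

Since $p=\nu\alpha$, the left side is $-\nu Y^2+O(\nu\alpha e_JY)$. By (3.16), $\|\mu_W\|\le C\varepsilon^{10}$ and $\|\mu_W^+\|\le C\kappa\nu/(\varepsilon^2\sqrt\sigma)$. Hence

$$Y\le C\big(\alpha e_J+\kappa\varepsilon^9\sigma/\nu+\kappa\varepsilon^8\big)\le C(\alpha e_J+\kappa E).$$

c) We have $\alpha,\theta\le1$ and $E\le C\varepsilon^6$. Also $e_J,e_W\le n$, because $z_I>0$. The bounds on $v_J,v_W,v_B$ thus give $\kappa\le C+C\kappa\varepsilon^6$, so that $\kappa\le C$. ■

**Proof of Theorem 3.1** By Lemma 3.3 there are successful tests with $j$ arbitrarily large. We show that such a test is followed by a complete cycle and by another successful test.

a) Consider an iteration to which Lemma 3.5 applies. Let $(t,e)$ stand for $(\alpha,e_J)$ or $(\theta,e_W)$, and let $i$ belong to the corresponding group. If $\nu\ge c\varepsilon\sigma$ and $\min(t,1-t)\ge c\varepsilon$, then $E=O(\varepsilon^7)$, and (2.3) gives

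$$z_i^+=\nu t(1-t)\Big[1+O\Big(\frac e{1-t}+\varepsilon^6\Big)\Big]. \tag{3.17}$$

If $t=1/2$, then for any $\nu$ allowed in the lemma,

$$z_i^+=\nu\big[\tfrac14-(v_i-\tfrac12)^2\big]=\tfrac\nu4\,\big[1+O(e^2+\varepsilon^{12})\big]. \tag{3.18}$$

The leading term $\nu t(1-t)$ equals $p(1-\alpha)$ on $J$ and $q(1-\theta)^2$ on $W$.

Whenever the error terms are small, $v_i(1-v_i)>0$, that is, $0<v_i<1$ on $I$. As $v_B$ is small, the iteration is then performed, with a unit step, and $x_B$ changes by factors $1+o(1)$. The new pair is regular provided its products on $I$ have the size required in (3.15).

b) Suppose that $J$ and $W$ are both nonempty. By Lemma 3.4 the cycle starts from a regular pair with $p\asymp q\asymp\sigma$ and $e_J,e_W\le\varepsilon^4$. Four successive applications of a) give the table below. Its last four columns describe the pair after the iteration: exact orders for $p,q$, and upper bounds up to constants for $e_J,e_W$.

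| $\nu$ | group $J$ | group $W$ | $p$ | $q$ | $e_J$ | $e_W$ |
|---|---|---|---|---|---|---|
| $p+\varepsilon(p+q)\asymp\sigma$ | $1-\alpha\asymp\varepsilon$ | $\theta\asymp1-\theta\asymp1$ | $\varepsilon\sigma$ | $\sigma$ | $\varepsilon^3$ | $\varepsilon^4$ |
| $q\asymp\sigma$ | $\alpha\asymp\varepsilon$ | $\theta=1/2$ | $\varepsilon\sigma$ | $\sigma$ | $\varepsilon^3$ | $\varepsilon^8$ |
| $2p\asymp\varepsilon\sigma$ | $\alpha=1/2$ | $1-\theta\asymp\varepsilon$ | $\varepsilon\sigma$ | $\varepsilon^2\sigma$ | $\varepsilon^6$ | $\varepsilon^6$ |
| $p+q\asymp\varepsilon\sigma$ | $1-\alpha\asymp\varepsilon$ | $\theta\asymp\varepsilon$ | $\varepsilon^2\sigma$ | $\varepsilon^2\sigma$ | $\varepsilon^5$ | $\varepsilon^6$ |

In the last row, the leading terms $pq/(p+q)$ and $q(1-\theta)^2$ are both $q(1+O(\varepsilon))$. So the two groups end at the same level.

If $W=\emptyset$, the first iteration has $1-\alpha\asymp\varepsilon$ and gives $p\asymp\varepsilon\sigma$, $e_J=O(\varepsilon^3)$. The other one has $\alpha=1/2$ and gives $p\asymp\varepsilon\sigma$, $e_J=O(\varepsilon^6)$.

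If $J=\emptyset$, the first iteration has $\nu=\varepsilon q$ and $1-\theta\asymp\varepsilon$, and gives $q\asymp\varepsilon^2\sigma$, $e_W=O(\varepsilon^3)$. The other one has $\theta=1/2$ and gives $q\asymp\varepsilon^2\sigma$, $e_W=O(\varepsilon^6)$.

c) Let $\sigma'$ and $\varepsilon'\in[\varepsilon^{26/25},\varepsilon]$ be the values used in the next test. At the end of the cycle, $\mu_B$ and $z_B$ are $O(\sigma^{5/4})=O(\varepsilon^5\sigma)$. Hence in all cases

$$c\varepsilon^2\sigma\le\sigma'\le C\varepsilon\sigma,\qquad z_i=(1+o(1))\,\sigma'\ \text{ on }I .$$

By (3.16) and (3.2), $x_J=O(\sigma')$ and $c\varepsilon^2\sqrt\sigma\le x_i\le C\sqrt{\sigma'}$ on $W$. Also $x_i\ge\sigma^{1/8}/2$ on $B$. Since $\sigma^{1/4}\le\varepsilon^5$, the next test finds $\hat J=J$ and $\hat W=W$ again, and (2.5) holds.

For $j$ large,

$$\sigma'\le C\varepsilon^{21}\le(\varepsilon')^{20},\qquad \max(e_J,e_W)\le C\varepsilon^5\le(\varepsilon')^4 .$$

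Before the last iteration of the cycle, $\Delta\asymp p+q\le C\sigma'/\varepsilon$. By (3.7), $\pi_-\le C\sigma'/\varepsilon\le\sigma'/(\varepsilon')^2$. So the test succeeds.

By induction only complete cycles follow. In each of their iterations, one nonempty group has $t\ge1/2$, so $1/3\le\|v\|\le\sqrt n$. This proves (i).

d) If both groups are nonempty, the values of $\Delta$ at the start of the four iterations are of orders $\sigma,\sigma,\sigma,\varepsilon\sigma$, by (3.16). In the next cycle they are of orders $\sigma',\sigma',\sigma',\varepsilon'\sigma'$, with $\sigma'\asymp\varepsilon^2\sigma$. This gives (ii). If one group is empty, a cycle has two iterations, starting at values of orders $\sigma$ and $\sigma'\le C\varepsilon\sigma$. Then (ii) follows by considering two consecutive cycles.

e) By Lemma 3.5, $\sum_k\|v_B^k\|<\infty$, so the components of $x_B^k$ are bounded away from zero. Then (3.4) gives $\|d^k\|\le Cs_k$. By (ii), $\sum_{l\ge k}s_l\le Cs_k$. This proves the statement on $x^k$.

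We have $\mu_W,\mu_B\to0$, which settles the case $J=\emptyset$. In general, (3.14) with $h=(x^0-\bar x)_V$ shows that $\mu^k$ is bounded, since $h_I>0$ and $\mu_I>0$. It also shows that every limit point $\mu^*$ is a multiplier. With $h=\xi$ it gives $\bar\mu^tx=(1+o(1))\,mp$, where $m$ is the cardinality of $J$.

Any multiplier $\mu'$ satisfies $(\mu')^tx=\bar\mu^tx$, and $x_i=(1+o(1))\,p/\mu_i$ on $J$. Hence

$$\sum_{i\in J}\mu_i'/\mu_i^k\to m .$$

The choice $\mu'=\bar\mu$ shows that $\mu_J^*>0$. The arithmetic-geometric mean inequality then gives $\prod_J\mu_i'\le\prod_J\mu_i^*$. So $\mu^*$ is the analytic center, which is unique by strict concavity of the logarithm. ■

**Proof of Corollary 3.1** The algorithm does not stop, because $F^\circ$ contains no solution. By Theorem 2.1, all limit points are solutions.

In case (a), take $Z=\{0\}$. Quadratic growth and convexity give $(H2)$, and the Lipschitz continuity of the Hessian gives $(H3)$.

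In case (b), take $Z:=\{h\in L;\ h_I=0,\ Hh=0\}$. Then $(H1)$ and $(H3)$ hold. Every solution $x$ satisfies $H(x-\bar x)=0$, and also $x_I=0$ by the choice of $\bar x$. So $S$ is the solution set. If $h\in\mathcal C$ and $h^tHh=0$, then $\bar x+th$ is a solution for small $t>0$, whence $h\in Z$. This proves $(H2)$.

The rate follows from (ii) and (iii), since iteration $k$ belongs to a cycle $j\ge k/4-C$. ■

Quadratic growth cannot simply be dropped. For $f(x)=x_1^4$ and the constraint $x_1+x_2=1$, every iteration with the exact Hessian has $x_1^+\ge\frac23x_1$.

We now check that the imbalance created by the cycle is necessary as well. The region below is the one where the active variables have the sizes usual along the central path.

**Theorem 3.2** *Assume $(H2)$ and $(H3)$ with $Z=\{0\}$, and let $J$ and $W$ be nonempty. Let $x^k\to\bar x$ be generated by the iteration of Section 2 with arbitrary bounded radii. For every $c_0>0$ there is $c_1>0$ such that, for large $k$,*

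$$x_i^k\ge c_0\Delta_k\ \text{ on }J\quad\text{and}\quad x_i^k\ge c_0\sqrt{\Delta_k}\ \text{ on }W$$

*imply $\Delta_{k+1}\ge c_1\Delta_k$. In particular, a sequence that stays in this region converges at best linearly.*

**Proof** Late steps are unit steps by Lemma 3.2. Suppose that $\Delta^+/\Delta\to0$ along a subsequence in the region. By (3.2), $v_i\to1$ on $I$.

In the region, $X^{-1}\eta$ and $X^{-1}\xi$ tend to the indicator vectors of $W$ and $J$. Taking $h=\eta$ in (3.5), and using $y+d=o(s)$, we get $\nu\asymp(\mu^+)^t\eta=o(\Delta)$. Taking $h=\xi$, we get $\nu\asymp(\mu^+)^t\xi=\bar\mu^tx+o(\Delta)\ge c\Delta$. These two relations are incompatible. ■

## 4 Quasi-Newton matrices

Hypothesis $(H3)$ involves $M_k$ only through its action on the computed directions. It can therefore be enforced with gradients alone. In this section $\nabla^2f$ is positive definite on $F$, and we take $\varepsilon_j:=(j+1)^{-1/20}$.

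Start from any symmetric positive definite matrix $M$. Whenever Algorithm 1 needs a direction at $x^k$, use the following procedure, in which $l\ge k+1$ counts all executions of step a) since the beginning of the run.

**Algorithm 2**

*a) Compute $d$ with the current $M$ and the prescribed radius or value of $\nu$. Let $t\in(0,1]$ be the largest number such that $x^k+td\in F$ and $\|td\|\le l^{-2}$. Set*

$$\hat d:=td,\qquad \hat g:=\nabla f(x^k+\hat d)-\nabla f(x^k).$$

*b) Accept $d$, with $M_k:=M$, if $\|M\hat d-\hat g\|\le(k+1)^{-1/2}\|\hat d\|$.*

*c) In all cases perform the BFGS update*

$$M\leftarrow M-\frac{M\hat d\,\hat d^{\,t}M}{\hat d^{\,t}M\hat d}+\frac{\hat g\,\hat g^t}{\hat g^t\hat d}.$$

*If $d$ was accepted, return it to Algorithm 1. Otherwise go to a).*

**Theorem 4.1** *Let $f$ be strongly convex, and suppose that the solution $\bar x$ of $(P)$ is not in $F^\circ$. For every $x^0\in F^\circ$ and every positive definite initial matrix, Algorithm 2 always terminates, the conclusions of Theorem 3.1 hold, and for large $k$,*

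$$\|x^k-\bar x\|\le k^{-ck}.$$

*The first $k$ iterations use $k+o(k)$ gradient evaluations.*

Up to the constant in the exponent, this is the form of the rate obtained by Rodomanov and Nesterov [16] without constraints. The proof uses the function of Byrd and Nocedal [5],

$$\psi(M):=\operatorname{tr}(G^{-1}M)-\log\det(G^{-1}M)\ge n,$$

where $G$ is a fixed symmetric positive definite matrix. The following lemma is essentially theirs.

**Lemma 4.1** *Suppose that $\|\hat g-G\hat d\|\le\tau\|\hat d\|$ with $\tau$ small, and let $\chi:=\|(M-G)\hat d\|/\|\hat d\|$. Then the updated matrix satisfies*

$$\psi(M^+)\le\psi(M)+C\tau-c\min(1,\chi^2),$$

*with constants depending only on $G$.*

**Proof** After a linear change of variables and a scaling, we may assume that $G$ is the identity and $\|\hat d\|=1$. Put $a:=\hat d^{\,t}M\hat d$ and $r^2:=\|M\hat d\|^2-a^2$, so that $\chi^2=(a-1)^2+r^2$. Since $\det M^+=(\hat g^t\hat d/a)\det M$,

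$$\psi(M^+)-\psi(M)=\Big[\frac{\|\hat g\|^2}{\hat g^t\hat d}-1-\log\hat g^t\hat d\Big]-\Big[a-1-\log a+\frac{r^2}a\Big].$$

The first bracket is $O(\tau)$. The second is at least $\chi^2/8$ if $a\le2$, and at least $1-\log2$ otherwise. ■

**Proof of Theorem 4.1** a) No point of $F^\circ$ is stationary, so $d\ne0$. Strong convexity gives $\hat g^t\hat d>0$, so $M$ stays positive definite.

Suppose that Algorithm 2 does not terminate at $x^k$. Lemma 4.1 applies for large $l$, with $G=\nabla^2f(x^k)$ and $\tau=O(l^{-2})$. As $\psi$ is bounded below, $\chi\to0$. The test in b) is then eventually satisfied, a contradiction.

b) An accepted direction satisfies

$$\|(M_k-\nabla^2f(x^k))d\|\le\big((k+1)^{-1/2}+Cl^{-2}\big)\|d\|\le C\varepsilon_k^{10}\|d\|.$$

Theorem 2.1 gives $x^k\to\bar x$, and $(H1)$–$(H3)$ hold with $Z=\{0\}$. So Theorem 3.1 applies. Since $j\ge k/4-C$, it gives $\Delta_{k+4}\le Ck^{-1/10}\Delta_k$, and the rate follows.

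c) Let $N_k$ be the number of directions rejected at $x^k$. We apply Lemma 4.1 with $G=\nabla^2f(\bar x)$. By b), we may take

$$\tau\le C(\|x^k-\bar x\|+l^{-2})\le C(k+1)^{-2}.$$

A rejected direction has $\chi\ge(k+1)^{-1/2}-\tau$, so for large $k$ its update lowers $\psi$ by at least $c/(k+1)$. For large $k$ exactly one direction is accepted at $x^k$, and its update raises $\psi$ by at most $C(k+1)^{-2}$. Hence $\sum N_k/(k+1)<\infty$. Kronecker's lemma gives $N_0+\dots+N_k=o(k)$, and so $l=k+o(k)$.

By the rate in b), late accepted directions satisfy $\|d^k\|\le l^{-2}$ and $x^k+d^k=x^{k+1}\in F$. They therefore have $t=1$, and the gradient used in their update is $\nabla f(x^{k+1})$. Each late iteration thus costs $N_k+1$ gradient evaluations, which proves the last statement. ■
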